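\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\adj}{adj}

\title{\Large Dimension-Free Input and Output Selection for Static Pole Placement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Take any real, controllable and observable system $\dot x=Ax+Bu$, $y=Cx$ with $n$ states and controllability index $\mu$. We ask how many more state variables must be measured before static output feedback can give the closed loop an arbitrary real characteristic polynomial. We prove that $O(\mu\log(2\mu/\eta))$ variables drawn uniformly at random suffice with probability at least $1-\eta$. This number does not depend on $n$, and the system need not be generic or sparse. The draws may also avoid any given set of at most $n/(24\mu)$ forbidden variables. For $\mu\ge2$ and $\eta\le1/4$, the number of uniform draws is optimal in the worst case up to a constant factor, even for stabilization. By duality, when the outputs are fixed and have observability index $\nu$, static pole placement needs only $O(\nu\log 2\nu)$ more actuated variables than controllability does.
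\end{abstract}

\section{Introduction}

Our subject is the control of a large linear system through a few of its state variables. The literature on this question mostly looks for a small set of variables from which the system is controllable, or a small set from which it is observable. These two properties guarantee that some feedback controller can place the poles. However, the standard such controller runs a model of the plant, so it is about as large as the plant itself. Here we ask how many more variables are needed if the controller is to have no memory at all.

Concretely, we consider a system
\begin{equation}\label{sys}
\dot x=Ax+Bu,\qquad y=Cx,
\end{equation}
with $A\in\R^{n\times n}$, $B\in\R^{n\times q}$ and $C\in\R^{p\times n}$, and feedback laws $u=Ky$. The system is called \emph{pole assignable} if every monic real polynomial of degree $n$ is the characteristic polynomial of $A+BKC$ for some real $K$. Controllability, observability and the inequality $pq\ge n$ are all necessary for this, but they are not sufficient \cite{RS}. Deciding whether prescribed poles can be placed is NP-hard \cite{Fu}, and recent preprints show the same for stabilization \cite{Lofberg,BS}.

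These negative results treat $B$ and $C$ as fixed. We show that the picture changes once a few state variables may be added to the outputs or to the inputs. The number needed is bounded in terms of the controllability or observability index alone. Moreover, the variables can be picked without knowing any entry of $A$, $B$ or $C$.

\subsection{Earlier work and our results}

Finding the fewest variables to actuate for controllability is NP-hard to approximate within a factor $c\log n$, for some $c>0$ \cite{O1}. The structural version, in which the nonzero entries of $A$ may be perturbed, is tractable \cite{PKA}. Olshevsky \cite{O2} solved it in $O(n+m\sqrt n)$ operations, where $m$ counts the nonzero entries of $A$, and allowed a set of forbidden variables. Our starting point was to ask how far the sets computed in \cite{O2} are from supporting a memoryless controller.

Three classical results bear on this question. Kimura \cite{K75} and Davison and Wang \cite{DW75} showed that static feedback places the poles of a controllable and observable system arbitrarily close to any target when $\rank B+\rank C>n$. Kimura \cite{K77} later relaxed this inequality by an additive term of the size of an index, under side conditions. Wang \cite{W92} proved that $pq>n$ is enough for \emph{generic} dense matrices $A,B,C$. This gives no guarantee for a particular plant, or for sensors that read individual state variables. Finally, Brasch and Pearson \cite{BP} showed that the poles of every controllable and observable system with controllability index $\mu$ can be placed by a \emph{dynamic} controller with $\mu-1$ states.

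Our main result is a memoryless counterpart of the last theorem, with the same hypotheses: the $\mu-1$ controller states can always be replaced by $O(\mu\log2\mu)$ additional measured state variables. We are not aware of any earlier bound that is independent of $n$.

For an illustration, consider a mechanical system $\ddot\theta+A_1\dot\theta+A_0\theta=u$ with arbitrary square matrices $A_0,A_1$. Its controllability index is two. The condition $\rank B+\rank C>n$ asks us to measure more than half of the state. Our theorem says that any observing set of variables, together with a constant number of others, is enough.

We also give examples in which stabilization alone requires $\mu-1$ additional variables, and order $\mu\log\mu$ of them if they are drawn uniformly at random. Thus the worst case is determined up to a constant for random selection. For deliberately chosen variables a factor $\log\mu$ remains open. Our upper bound is informative only when $\mu\log2\mu$ is small compared with $n$. We have not optimized its constant, and we do not bound the size of the gain $K$.

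\subsection{Literature overview}

Structural controllability is due to Lin \cite{Lin}, and much of the current interest in input selection stems from \cite{LSB}. Surveys include \cite{RAP,survey}. Input selection under a prescribed bound on the structural controllability index is studied in \cite{HCZ}. Graph conditions for static pole placement with given inputs and outputs appear in \cite{SS,Carvalho}.

Wang's theorem has been reproved and extended by linearizing the pole placement map at a degenerate compensator \cite{W96,RSW,LK,RW}. This method gives rank conditions under which an individual system is pole assignable, and we use a state-space form of it. Our contribution is to show that, for every controllable and observable system, a few random state variables make such a condition hold. The proof uses the $\varepsilon$-net theorem \cite{HW,BEHW} and the zero-pattern argument of R\'onyai, Babai and Ganapathy \cite{RBG}.

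\section{Problem statement and our results}

The \emph{controllability index} of a controllable pair $(A,B)$ is the least $\mu$ for which $[B,AB,\ldots,A^{\mu-1}B]$ has rank $n$. The \emph{observability index} of $(A,C)$ is the controllability index of $(A^T,C^T)$. For a scalar $s$ we write $s-A$ in place of $s\,\Id-A$.

For $S\subset\{1,\ldots,n\}$, let $D(S)$ be the diagonal matrix with ones at the positions in $S$ and zeros elsewhere. Actuating or measuring the variables in $S$ replaces $B$ or $C$, respectively, by
\[
B_S=\begin{pmatrix}B& D(S)\end{pmatrix},\qquad C_S=\begin{pmatrix}C\\ D(S)\end{pmatrix}.
\]
We are also given a set $F$ of forbidden variables. A \emph{$k$-sample} is the set of values of $k$ independent uniform draws from the complement $F^c$.

\begin{theorem}\label{main}
There is an absolute constant $\kappa_0$ with the following property. Let $(A,B,C)$ be real, controllable and observable, with controllability index at most $\mu$. Let $|F|\le n/(24\mu)$ and $0<\eta<1$, and let $S$ be a $k$-sample with
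\[
k\ge\kappa_0\,\mu\ln(2\mu/\eta).
\]
Then $(A,B,C_S)$ is pole assignable with probability at least $1-\eta$. If $\mu$ bounds the observability index instead, the same conclusion holds for $(A,B_S,C)$.
\end{theorem}

The second assertion is the first one applied to $(A^T,C^T,B^T)$. The next theorem shows that the requirements on $k$ and on $|F|$ both have the right order.

\begin{theorem}\label{lower}
For every $\mu\ge2$ and every multiple $n$ of $\mu$, there is a controllable and observable system with $n$ states and controllability index $\mu$ for which the following hold.
\begin{enumerate}
\item If static feedback can stabilize $(A,B,C_S)$, then $|S|\ge\mu-1$.
\item If $F=\emptyset$, $\eta\le1/4$, and a $k$-sample permits static stabilization with probability at least $1-\eta$, then $k\ge(\mu-1)\ln\frac{\mu-1}{2\eta}$.
\item For some $F$ of size $n/\mu$, no set $S\subset F^c$ permits static stabilization.
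\end{enumerate}
\end{theorem}

We next return to minimum input selection. Suppose $A$, $C$ and $F$ are given, where $A$ has $m$ nonzero entries. A \emph{realization} of $A$ is any real matrix that is zero wherever $A$ is. Call $I\subset F^c$ \emph{feasible} if $(A,D(I),C)$ is pole assignable. Call it \emph{structurally feasible} if $(A',D(I),C)$ is pole assignable for almost every realization $A'$. Let $\mathrm{OPT}$ and $\mathrm{OPT}_{\rm s}$ be the smallest sizes of such sets. We count one operation per random draw.

\begin{corollary}\label{cor}
Let $\nu$ be a given positive integer, let $|F|\le n/(24\nu)$ and $0<\eta<1$, and put $k=\lceil\kappa_0\nu\ln(2\nu/\eta)\rceil$.
\begin{enumerate}
\item Suppose $(A',C)$ is observable with index at most $\nu$ for some realization $A'$. In $O(n+m\sqrt n)$ operations one can either establish that no structurally feasible set exists, or produce a set of size at most $\mathrm{OPT}_{\rm s}+k$ which is structurally feasible with probability at least $1-\eta$.
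\item Suppose $A$ is rational and $(A,C)$ is observable with index at most $\nu$. In polynomial time one can either establish that no feasible set exists, or produce a set of size at most $(1+\ln n)\,\mathrm{OPT}+k$ which is feasible with probability at least $1-\eta$.
\end{enumerate}
\end{corollary}

Both optima are at least $n/p$, since a polynomial map onto $\R^n$ needs at least $n$ variables. Hence, for fixed $\eta$ and outputs satisfying $p\nu=O(n)$, the two approximation ratios are $O(\log2\nu)$ and $O(\log n)$. The second matches the hardness bound of \cite{O1}, because for $C=\Id$ feasibility is the same as controllability \cite{Wonham}.

The rest of the paper is organized as follows. Section \ref{sec:reform} reduces pole assignability to the existence of a matrix which we call a separated chain. Section \ref{sec:find}, the main part of the paper, shows that a random sample produces one. Theorem \ref{main} follows by combining Propositions \ref{prop:assign}, \ref{prop:exist} and \ref{prop:sample}. Section \ref{sec:rest} proves Theorem \ref{lower} and Corollary \ref{cor}.

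\section{An algebraic sufficient condition}\label{sec:reform}

The idea of this section is to let an invariant subspace of the closed loop serve as the memory of a Brasch--Pearson controller. This is a version of the degenerate compensator method of \cite{W96,RSW,LK}, and we do not regard it as new. We include a proof of the precise form that we need. It relies on one classical fact.

\begin{lemma}[\cite{BP,DW73}]\label{lem:cyclic}
If $(A,B,C)$ is real, controllable and observable, there are a real matrix $K$ and a real row vector $g$ such that $(A+BKC,gC)$ is observable. In particular, every eigenspace of $A+BKC$ is one-dimensional.
\end{lemma}

A \emph{chain} of length $d\ge1$ is an $n\times d$ matrix $X=[x_0,\ldots,x_{d-1}]$ such that
\begin{equation}\label{chain}
x_{t-1}-Ax_t\in\im B\qquad(t=0,\ldots,d),
\end{equation}
where $x_{-1}=x_d=0$. The chain is \emph{separated} by $C$ if, for every $(\alpha,\beta)\in\CC^2\setminus\{0\}$, the equations
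\begin{equation}\label{sep}
(\alpha-\beta A)v=Xc,\qquad Cv=0
\end{equation}
have no solution $(v,c)\in\CC^n\times\CC^d$ other than zero.

Replacing $A$ by $A+BKC$ changes neither the chains nor which of them are separated. It also preserves observability, the controllability index and pole assignability. Whether a chain is separated can be checked by two rank computations.

\begin{lemma}\label{lem:test}
A real chain $X$ is separated by $C$ if and only if $CX$ has rank $d$ and the pair $((\Id-XLC)A,\,C)$ is observable, where $L$ is the pseudoinverse of $CX$.
\end{lemma}

\begin{proof}
The case $\beta=0$ of the definition says that $CX$ has rank $d$, and then $LCX=\Id$. Otherwise we may rescale to $\beta=1$. Applying $LC$ to Eq.~(\ref{sep}) gives $c=-LCAv$. So Eq.~(\ref{sep}) has a nonzero solution exactly when some $v\ne0$ satisfies $Cv=0$ and $\alpha v=(\Id-XLC)Av$. The eigenvector test for observability finishes the proof.
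\end{proof}

\begin{proposition}\label{prop:assign}
Suppose $(A,B)$ is controllable with index at most $d+1$, and some real chain of length $d$ is separated by $C$. Then $(A,B,C)$ is pole assignable.
\end{proposition}

\begin{proof}
Let $X$ be the chain and let $LCX=\Id$. Choose real vectors $u_t$ with $Bu_t=x_{t-1}-Ax_t$ for $t=0,\ldots,d$. Replace $A$ by $A+B[u_0,\ldots,u_{d-1}]LC$. We then have $Ax_t=x_{t-1}$ for $t<d$, and $Bu_d=x_{d-1}$.

Let the columns of $P$ be a basis of $\ker LC$, and write $x=X\xi+Pz$. In these coordinates Eq.~(\ref{sys}) reads
\[
\dot\xi=N\xi+A_1z+B_1u,\qquad \dot z=A_2z+B_2u,
\]
where $N(\xi_0,\ldots,\xi_{d-1})^T=(\xi_1,\ldots,\xi_{d-1},0)^T$. Moreover $B_2u_d=0$, and $B_1u_d$ is the last standard basis vector $e$ of $\R^d$. Put $C_2=CP$. Both $\xi=Ly$ and $C_2z=y-CXLy$ are available for feedback. If $d=n$, feeding $\xi$ back along $u_d$ produces any companion matrix, and we are done. So assume $d<n$.

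The pair $(A_2,B_2)$ is a quotient of $(A,B)$, so it is controllable with index at most $d+1$. The pair $(A_2,C_2)$ is observable. Indeed, if $A_2z=\lambda z$ and $C_2z=0$, then $v=Pz$ satisfies $(\lambda-A)v=-XA_1z$ and $Cv=0$, whence $v=0$. We apply Lemma \ref{lem:cyclic} to $(A_2,B_2,C_2)$. After a further feedback, which changes only $A_1$ and $A_2$, we may assume that $(A_2,gC_2)$ is observable for a row vector $g$. Put $w=gC_2z$.

We first design a dynamic controller for the $z$-system. Let
\[
\chi(s)=\det(s-A_2),\qquad \phi(s)=gC_2\adj(s-A_2)B_2 .
\]
By observability, $b\mapsto gC_2\adj(s-A_2)b$ is a linear bijection from $\R^{n-d}$ to $\R[s]/(\chi)$. It turns multiplication by $A_2$ into multiplication by $s$. Since $[B_2,\ldots,A_2^dB_2]$ has full row rank, every residue modulo $\chi$ equals $\phi f$ for some column $f$ of polynomials of degree at most $d$.

Consequently, for each monic real $\pi$ of degree $n$ we can solve
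\begin{equation}\label{bezout}
a\chi-\phi f=\pi,
\end{equation}
with $a$ and $f$ depending affinely on the coefficients of $\pi$. As $\deg(\phi f)<n$, the polynomial $a$ is monic of degree $d$. Write
\[
a(s)=s^d+\sum_{t<d}a_ts^t,\qquad f(s)=a(s)f_*+\sum_{t<d}f_ts^t,
\]
and set $\bar a=(a_0,\ldots,a_{d-1})$ and $G=[f_0,\ldots,f_{d-1}]$.

For $\epsilon\ne0$, apply the static output feedback
\[
u=u_d\,(\epsilon^{-1}w-\bar a\xi)+\epsilon G\xi+f_*w .
\]
In the variables $\zeta=\epsilon\xi$ and $z$, the closed loop is
\begin{align*}
\dot\zeta&=(N-e\bar a)\zeta+ew+\epsilon\,(A_1z+B_1G\zeta+B_1f_*w),\\
\dot z&=A_2z+B_2(G\zeta+f_*w).
\end{align*}
These equations also make sense at $\epsilon=0$. Their characteristic polynomial $\Phi(\epsilon,\pi)$ depends polynomially on $\epsilon$ and on the coefficients of $\pi$. We have $\det(s-N+e\bar a)=a(s)$ and $(s-N+e\bar a)^{-1}e=(1,s,\ldots,s^{d-1})^T/a(s)$. A Schur complement and Eq.~(\ref{bezout}) therefore give
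\[
\Phi(0,\pi)=a\,\det\bigl(s-A_2-B_2(f/a)\,gC_2\bigr)=a\chi-\phi f=\pi .
\]
Thus $\Phi(0,\cdot)$ is the identity map. Given a target $\pi^*$, the implicit function theorem provides, for each small $\epsilon\neq0$, a real $\pi$ with $\Phi(\epsilon,\pi)=\pi^*$. The corresponding feedback assigns $\pi^*$ exactly.
\end{proof}

\section{Finding a separated chain}\label{sec:find}

Throughout this section, $(A,B,C)$, $\mu$ and $F$ are as in the first assertion of Theorem \ref{main}. By Lemma \ref{lem:cyclic} we may assume that \emph{every eigenspace of $A$ is one-dimensional}. This loses nothing, because $C_S$ contains the rows of $C$. We set
\[
d=2\mu-1
\]
and let $\mathcal X$ be the linear space of complex chains of length $d$.

Here is the plan. We would like a generic element of $\mathcal X$ to be separated by $C_S$. Each triple $(c,\alpha,\beta)$ in Eq.~(\ref{sep}) rules out a subspace of $\mathcal X$, and we need the codimension of that subspace to exceed the number of parameters in the triple. Section \ref{sec:rich} turns this into the requirement that $S$ have large rank on each member of an infinite family of subspaces of $\CC^n$. Describing those subspaces by minors would involve polynomials of degree about $n$, and would put a factor $\log n$ in the sample size. Section \ref{sec:low} avoids this by finding in them many vectors whose entries are polynomials of degree $O(\mu^2)$. The sampling argument is in Section \ref{sec:analysis}.

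\subsection{A rank condition on the selected variables}\label{sec:rich}

For $c=(c_0,\ldots,c_{d-1})\in\CC^d$ and $1\le a\le d$, let $H_a(c)$ be the $a\times(2\mu-a)$ Hankel matrix $(c_{j+l})$, with indices starting from zero. Define the \emph{rank of $c$} to be $\rank H_\mu(c)$. It lies between $1$ and $\mu$ when $c\ne0$. A classical theorem on Hankel matrices \cite[Section 1.3]{IK} states that if $c$ has rank $\rho$, then
\begin{equation}\label{hankel}
\rank H_a(c)=\min(a,\,2\mu-a,\,\rho)\qquad(1\le a\le d).
\end{equation}

Let $\Theta_\rho$ be the set of triples $\theta=(c,\alpha,\beta)$ in which $c$ has rank $\rho$ and $(\alpha,\beta)\neq0$. It is a constructible subset of $\CC^{d+2}$. For such a triple, put
\[
\mathcal L(c)=\{Xc: X\in\mathcal X\},\qquad Y(\theta)=\{v\in\CC^n:(\alpha-\beta A)v\in\mathcal L(c)\}.
\]
For any subset $\Theta$ of a complex affine space, let $\mathcal P_t(\Theta)$ be the space of functions on $\Theta$ given by polynomials of degree at most $t$. We denote its dimension by $h_\Theta(t)$.

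\begin{lemma}\label{lem:strata}
Let $1\le\rho\le\mu$.
\begin{enumerate}
\item The spaces $\mathcal L(c)$ with $c$ of rank $\rho$ all have the same dimension $\ell_\rho$, and $\ell_\rho\ge\rho n/\mu$.
\item We have $\dim\Theta_\rho\le2\rho+2$, and $h_{\Theta_\rho}(t)\le(2\mu t)^{5\rho}$ for $t\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
State feedback does not affect Eq.~(\ref{chain}), and a change of basis does not affect $\dim\mathcal L(c)$. For item (1) we may therefore put $(A,B)$ in Brunovsk\'y form \cite{Brunovsky}. This is a direct sum of systems
\[
\dot z_0=z_1,\quad\ldots,\quad\dot z_{\mu_i-2}=z_{\mu_i-1},\quad\dot z_{\mu_i-1}=u_i,
\]
with $1\le\mu_i\le\mu$ and $\sum_i\mu_i=n$.

In block $i$, Eq.~(\ref{chain}) says that $X_{j,t-1}=X_{j+1,t}$ for $0\le j\le\mu_i-2$ and $0\le t\le d$. Equivalently, $X_{j,t}=f_{t-j}$, where $f_0,\ldots,f_{d-\mu_i}$ are free and all other $f_l$ vanish. Block $i$ of $Xc$ is then $H_{\mu_i}(c)f$. By Eq.~(\ref{hankel}),
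\[
\dim\mathcal L(c)=\sum_i\min(\mu_i,\rho)\ge\sum_i\frac{\rho\mu_i}{\mu}=\frac{\rho n}{\mu}.
\]

For item (2), let $c$ have rank $\rho$. By Eq.~(\ref{hankel}) there is a nonzero $(\gamma_0,\ldots,\gamma_\rho)$ with
\[
\sum_j\gamma_jc_{j+l}=0\qquad(0\le l<d-\rho);
\]
for $\mu=1$ this condition is empty. Let $b$ be the last index with $\gamma_b\ne0$, and normalize $\gamma_b=1$. The recurrence expresses $c_b,\ldots,c_{b+d-\rho-1}$ as polynomials of degree at most $d$ in $\gamma_0,\ldots,\gamma_{b-1},c_0,\ldots,c_{b-1}$. The last $\rho-b$ entries of $c$ serve as further parameters, for a total of $\rho+b\le2\rho$.

Hence $\Theta_\rho$ is covered by the images of $\rho+1$ polynomial maps of degree at most $d$ on $\CC^{2\rho+2}$. This bounds its dimension. Pulling polynomials back along these maps gives
\[
h_{\Theta_\rho}(t)\le(\rho+1)(dt+1)^{2\rho+2}\le2^\rho(2\mu t)^{4\rho}\le(2\mu t)^{5\rho}.\qedhere
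\]
\end{proof}

We will say that $S$ is \emph{$\rho$-rich} if $\dim D(S)Y(\theta)\ge6\rho$ for every $\theta\in\Theta_\rho$.

\begin{proposition}\label{prop:exist}
If $S$ is $\rho$-rich for all $\rho=1,\ldots,\mu$, then almost every real chain of length $d$ is separated by $C_S$.
\end{proposition}

\begin{proof}
Consider Eq.~(\ref{sep}) with $C_S$ in place of $C$. A solution with $c=0$ has $v=0$, because $(A,C)$ is observable. So only the triples in the sets $\Theta_\rho$ matter.

Fix $\theta=(c,\alpha,\beta)\in\Theta_\rho$. The kernel of $\alpha-\beta A$ has dimension at most one, so $\dim Y(\theta)\le\ell_\rho+1$. By richness, the space $Y_0=Y(\theta)\cap\ker D(S)$ has dimension at most $\ell_\rho+1-6\rho$. If Eq.~(\ref{sep}) holds for some $v$, then $Xc\in(\alpha-\beta A)Y_0$. Since $X\mapsto Xc$ maps $\mathcal X$ onto $\mathcal L(c)$, this confines $X$ to a subspace of codimension at least $6\rho-1\ge2\rho+3$.

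The pairs $(\theta,X)\in\Theta_\rho\times\mathcal X$ for which such a $v$ exists form a constructible set. By the preceding paragraph and Lemma \ref{lem:strata}, its dimension is at most
\[
(2\rho+2)+\dim\mathcal X-(2\rho+3)<\dim\mathcal X .
\]
Projecting to $\mathcal X$ and taking the union over $\rho$, we find that the chains which are not separated lie in a proper algebraic subset of $\mathcal X$. Since $\mathcal X$ is defined by real linear equations, almost every real chain lies outside this subset.
\end{proof}

\subsection{Kernel vectors of low degree}\label{sec:low}

The next lemma is the step that removes $n$ from our bound. It compares unknowns with equations, as in Siegel's lemma. We require the equations to hold only on a given finite set of parameters. This lets us repeat the construction on the parameters where the first attempt gives too few vectors.

\begin{lemma}\label{lem:low}
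Let $\Theta$ be a finite subset of a complex affine space. Let $M(\theta)$ be an $n\times(n+\ell)$ matrix, with $\ell\ge1$, whose entries are polynomials of degree at most one. Let $T$ be a positive integer with
\[
\Bigl(1+\frac{\ell}{2n}\Bigr)^T>h_\Theta(T).
\]
Then $\Theta$ can be partitioned into at most $T\,h_\Theta(T)$ parts with the following property. For each part $\Pi$ there is a linear space $\mathcal W\subset\mathcal P_T(\Pi)^{n+\ell}$ such that, for every $\theta\in\Pi$, the space $\mathcal W(\theta)=\{w(\theta):w\in\mathcal W\}$ lies in $\ker M(\theta)$ and has dimension at least $\ell/2$.
\end{lemma}

\begin{proof}
Suppose $\Theta$ is nonempty. Then $h_\Theta(0)=1$, so some $t<T$ satisfies
\[
h_\Theta(t+1)\le\Bigl(1+\frac\ell{2n}\Bigr)h_\Theta(t).
\]
Let $\mathcal W$ be the kernel of the linear map $w\mapsto Mw$ from $\mathcal P_t(\Theta)^{n+\ell}$ to $\mathcal P_{t+1}(\Theta)^n$. Then
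\begin{equation}\label{many}
\dim\mathcal W\ge(n+\ell)h_\Theta(t)-n\,h_\Theta(t+1)\ge\frac\ell2\,h_\Theta(t).
\end{equation}

Let $\Theta'=\{\theta\in\Theta:\dim\mathcal W(\theta)<\ell/2\}$. We claim that $h_{\Theta'}(t)<h_\Theta(t)$. If not, there would be $h_\Theta(t)$ points of $\Theta'$ such that the values at these points determine every element of $\mathcal P_t(\Theta)$, and hence every element of $\mathcal W$. This would give $\dim\mathcal W<\frac\ell2h_\Theta(t)$, contrary to Eq.~(\ref{many}).

Take $\Theta\setminus\Theta'$ as the first part, with the restriction of $\mathcal W$ to it. Now repeat the construction on $\Theta'$, which inherits the hypothesis. The sum $h_\Theta(0)+\cdots+h_\Theta(T-1)$ is initially at most $T\,h_\Theta(T)$. It drops by at least one in each round, and it is positive as long as any point remains. This bounds the number of parts.
\end{proof}

\subsection{Analysis}\label{sec:analysis}

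We now estimate the probability that a sample is rich. The \emph{traces} of a family $\mathcal R$ of sets on a set $Z$ are the intersections $R\cap Z$ with $R\in\mathcal R$. We use the $\varepsilon$-net theorem in the following form.

\begin{theorem}[\cite{HW,BEHW}]\label{net}
Let $\mathcal R$ be a family of subsets of a finite probability space, each of measure at least $\delta$, and let $k\ge8/\delta$. Suppose $\mathcal R$ has at most $\tau$ traces on each set of at most $2k$ points. Then the probability that some member of $\mathcal R$ contains none of $k$ independent draws is at most $2\tau\,2^{-\delta k/2}$.
\end{theorem}

\begin{proposition}\label{prop:sample}
Let $n\ge24\mu$, $k\ge40\mu$ and $1\le\rho\le\mu$. The probability that a $k$-sample is not $\rho$-rich is at most
\[
\Bigl((800\mu^3k)^{17}\,2^{-k/(10\mu)}\Bigr)^{\rho}.
\]
\end{proposition}

\begin{proof}
Put $r=6\rho$, $\ell=\ell_\rho$ and $T=200\mu^2$. For each $S\subset\{1,\ldots,n\}$ which is not $\rho$-rich, choose a witness $\theta_S\in\Theta_\rho$ with $\dim D(S)Y(\theta_S)<r$. Let $\Theta$ be the finite set of all these witnesses; it does not depend on the sample. We will build a family $\mathcal R$ of large sets with few traces, such that every $S$ which is not $\rho$-rich misses a member of $\mathcal R$.

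Since $\Theta$ is finite, generic $X_1,\ldots,X_\ell\in\mathcal X$ make $X_1c,\ldots,X_\ell c$ a basis of $\mathcal L(c)$ for all $(c,\alpha,\beta)\in\Theta$ at once. The matrix
\[
M(\theta)=[\,\alpha-\beta A,\ -X_1c,\ \ldots,\ -X_\ell c\,]
\]
is linear in $\theta$. For $\theta\in\Theta$, projection to the first $n$ coordinates maps $\ker M(\theta)$ bijectively onto $Y(\theta)$. By Lemma \ref{lem:strata},
\[
\Bigl(1+\frac\ell{2n}\Bigr)^T\ge\Bigl(1+\frac\rho{2\mu}\Bigr)^T\ge e^{\rho T/(3\mu)}\ge e^{66\mu\rho}>(400\mu^3)^{5\rho}\ge h_\Theta(T).
\]
So Lemma \ref{lem:low} applies.

For each part $\Pi$, choose $r$ generic elements of the corresponding space $\mathcal W$. Let $V_\Pi(\theta)$ be the $n\times r$ matrix formed by their first $n$ coordinates. For $\theta\in\Pi$ its columns lie in $Y(\theta)$. Define $\mathcal R$ to be the family of supports of the vectors
\[
V_\Pi(\theta)\,a,\qquad\text{where $\Pi$ is a part, }\theta\in\Pi,\text{ and }a\in\CC^r\setminus\{0\}.
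\]
Suppose $S$ is not $\rho$-rich, and let $\Pi$ be the part containing $\theta_S$. Then $D(S)V_\Pi(\theta_S)$ has rank less than $r$, so it annihilates some $a\ne0$. Thus $S$ misses a member of $\mathcal R$.

We next show that the members of $\mathcal R$ are large. Fix $\theta\in\Pi$. Among the first $n$ coordinates, choose $\dim\mathcal W(\theta)$ onto which $\mathcal W(\theta)$ projects bijectively. There are at least $\ell/2\ge r$ of them. For generic elements of $\mathcal W$, any $r$ of the corresponding rows of $V_\Pi(\theta)$ are independent. As $\Pi$ is finite, this holds for all $\theta\in\Pi$ simultaneously. Hence $V_\Pi(\theta)a$ has more than $\ell/2-r$ nonzero entries whenever $a\ne0$. The number of these outside $F$ is at least
\[
\frac{\rho n}{2\mu}-6\rho-\frac n{24\mu}\ge\frac{\rho n}{\mu}\Bigl(\frac12-\frac14-\frac1{24}\Bigr)\ge\frac{\rho n}{5\mu}.
\]
Under the uniform distribution on $F^c$, every member of $\mathcal R$ therefore has measure at least $\delta=\rho/(5\mu)$.

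It remains to count traces, which we do as in \cite{RBG}. Fix a part $\Pi$ and a set $Z$ of at most $2k$ indices. For each trace $R\subset Z$ arising from $\Pi$, choose a pair $(\theta_R,a_R)$ producing it, and define on $\Pi\times\CC^r$ the function
\[
\psi_R(\theta,a)=\prod_{i\in R}\bigl(V_\Pi(\theta)a\bigr)_i .
\]
Then $\psi_R(\theta_{R'},a_{R'})\ne0$ exactly when $R\subseteq R'$. Ordering the traces by size makes the matrix of these values triangular with nonzero diagonal. So the functions $\psi_R$ are linearly independent. They have degree at most $2kT$ in $\theta$ and at most $2k$ in $a$, so there are at most $h_\Theta(2kT)(2k+1)^r$ of them.

Summing over the parts, the number $\tau$ of traces satisfies
\[
2\tau\le400\mu^2\,(400\mu^3)^{5\rho}\,(800\mu^3k)^{5\rho}\,(2k+1)^{6\rho}\le(800\mu^3k)^{17\rho}.
\]
Since $k\ge40\mu\ge8/\delta$, Theorem \ref{net} gives the stated bound.
\end{proof}

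We can now put the pieces together.

\begin{proof}[Proof of Theorem \ref{main}]
Write $\kappa=k/\mu$, so that $\kappa\ge\kappa_0\ln(2\mu/\eta)$.

Suppose first that $n<24\mu$, which forces $F=\emptyset$. The sample omits some variable with probability at most $ne^{-k/n}\le24\mu e^{-\kappa/24}$. This is at most $\eta$ when $\kappa_0$ is large enough. If no variable is omitted we have state feedback, and controllability implies pole assignability \cite{Wonham}.

Now suppose $n\ge24\mu$. The function $\kappa^{17}2^{-\kappa/20}$ is bounded on $\kappa>0$. So for a sufficiently large absolute constant $\kappa_0$ we have $k\ge40\mu$ and
\[
(800\mu^3k)^{17}2^{-k/(10\mu)}=(800\mu^4\kappa)^{17}2^{-\kappa/10}\le\eta/2 .
\]
By Proposition \ref{prop:sample}, the sample is $\rho$-rich for every $\rho$, except with probability at most $\sum_{\rho\ge1}(\eta/2)^\rho\le\eta$. In that event Proposition \ref{prop:exist} supplies a real chain of length $d=2\mu-1$ which is separated by $C_S$. Since $\mu\le d+1$, Proposition \ref{prop:assign} shows that $(A,B,C_S)$ is pole assignable.
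\end{proof}

\section{Lower bounds and minimum input selection}\label{sec:rest}

The lower bound comes from a system with pairs of modes that the given outputs cannot tell apart.

\begin{proof}[Proof of Theorem \ref{lower}]
Let $\chi(s)=\prod_{j=0}^{\mu-1}(s-j)$. The system is a direct sum of $n/\mu$ blocks, each with one input and one output. A block has standard basis $e_0,\ldots,e_{\mu-1}$, and we say that its $j$th variable has \emph{type} $j$. Put $v_0=e_0$ and $v_j=e_0+e_j$ for $j\ge1$. Define $A$ on the block by $Av_j=jv_j$. The output of the block is its variable of type $0$, and its input vector is
\[
\sum_{j=0}^{\mu-1}\frac{\sigma_j}{\chi'(j)}\,v_j .
\]
Here all the signs $\sigma_j$ equal $1$, except that $\sigma_0=-1$ in the first block. By the eigenvector tests, each block is controllable and observable. Hence so is the whole system, and its controllability index is $\mu$.

Let $Q(s)=\chi(s)(s-A)^{-1}B$. This is a polynomial matrix, and the column of $Q(j)$ belonging to a block is that block's vector $\sigma_jv_j$. For any real gain $K$, the closed-loop characteristic polynomial is
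\[
\pi(s)=\det(s-A-BKC_S)=\det\bigl(\chi(s)\,\Id-KC_SQ(s)\bigr).
\]
Suppose $S$ contains no variable of some type $j\ge1$. Then $C_Sv_j=C_Sv_0$ in every block, so $C_SQ(j)$ is $C_SQ(0)$ with its first column negated. As $\chi(0)=\chi(j)=0$, we obtain $\pi(j)=-\pi(0)$. Therefore $\pi$ has a root in $[0,j]$, and the closed loop is not asymptotically stable.

Stabilization thus requires $S$ to contain a variable of each of the types $1,\ldots,\mu-1$. This proves item (1). It also proves item (3), with $F$ the set of variables of type $1$.

For item (2), a $k$-sample misses a given type with probability $\omega=(1-1/\mu)^k\ge e^{-k/(\mu-1)}$. The numbers of draws of the different types are negatively associated \cite{DR}. Hence all $\mu-1$ required types occur with probability at most $(1-\omega)^{\mu-1}\le e^{-(\mu-1)\omega}$. If this probability is at least $1-\eta$, then $(\mu-1)\omega\le-\ln(1-\eta)\le2\eta$, which gives the bound on $k$.
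\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
A feasible set makes the system controllable, and a structurally feasible set makes it structurally controllable. If no subset of $F^c$ has the relevant controllability property, we report that there is no solution. Otherwise we find such a subset $I_0$ and return $I_0\cup S$ for a $k$-sample $S$. When $k\ge n$ we return $F^c$ instead, since it contains every such union and has at most $k$ elements. Thus sampling takes $O(n)$ operations.

For item (2), we obtain $I_0$ by greedily increasing the rank of the controllability matrix, as in \cite{O1}, using only variables in $F^c$. This rank is a monotone submodular function with values in $\{0,\ldots,n\}$. By \cite{Wolsey}, the size of $I_0$ is within a factor $1+\ln n$ of the minimum needed for controllability. The second assertion of Theorem \ref{main}, applied to $(A,D(I_0),C)$, completes the proof.

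For item (1), the algorithm of \cite{O2} finds a smallest $I_0\subset F^c$ giving structural controllability, or reports that there is none, in $O(n+m\sqrt n)$ operations. Clearly $|I_0|\le\mathrm{OPT}_{\rm s}$. Almost every realization is controllable from $I_0$ and observable through $C$ with index at most $\nu$. Fix one such realization. We pass to the transposed system, writing $A_*$ for its state matrix, $B=C^T$ for its input matrix, and $D(I_0\cup S)$ for its output matrix.

By the proof of Theorem \ref{main}, with probability at least $1-\eta$, either $S$ contains every variable or $(A_*,B)$ has a real separated chain $X_*$ of length $d=2\nu-1$. In the first case structural feasibility follows from \cite{Wonham}. In the second case we extend $X_*$ to other realizations as follows.

Let $A'$ range over the transposed realizations, and put $\Gamma(A')=[B,A'B,\ldots,(A')^dB]$. By Eq.~(\ref{chain}), the chains of $(A',B)$ are given by
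\[
x_t=\sum_{j=t+1}^d(A')^{j-t-1}Bu_j,\qquad (u_0,\ldots,u_d)\in\ker\Gamma(A').
\]
Take a vector in $\ker\Gamma(A_*)$ which produces $X_*$, and project it orthogonally onto $\ker\Gamma(A')$. Since $\Gamma(A_*)$ has full row rank, this gives a chain $X(A')$ which is a rational function of $A'$, defined at $A_*$ and equal to $X_*$ there.

The rank conditions of Lemma \ref{lem:test} hold at $A_*$. They are witnessed by minors which are rational in $A'$, so they hold for almost every $A'$. Proposition \ref{prop:assign} now shows that $I_0\cup S$ is structurally feasible.
\end{proof}

\end{document}
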